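# Optimal Positive Bases for Smooth Intensities of Poisson Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intensity of a Poisson point process is nonnegative. The simplest way to enforce this is to use nonnegative combinations of nonnegative functions, a *positive basis*. We ask how large such a basis must be to approximate every smooth intensity on $[0,1]^d$ within $\epsilon$. The standard triangle basis has size $\epsilon^{-d/2}$, however smooth the kernel. For the squared exponential kernel, for smooth Matérn kernels and for the $C^4$ ball, we prove that the optimal size is $\epsilon^{-(d-3)/2+o(1)}$ in every dimension $d\ge7$. Thus exactly three dimensions can be saved. For $d\le3$ we prove that positivity is free up to Hölder smoothness $s=4$: the optimal size is $\epsilon^{-d/s+o(1)}$, as it is without constraints. The bases come from a self-similar construction in which distant parts of the domain share coefficients. The same construction shows that the smallest linear program approximating the $N\times N$ semidefinite cone has size $\epsilon^{-(N-4)/2+o(1)}$ for every $N\ge8$.

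## 1. Introduction

Adaptive sensing of a Poisson process requires an intensity estimate in every round. Mutný and Krause (2021) model the intensity in a reproducing kernel Hilbert space (RKHS) and keep it nonnegative in one of two ways: by a positive basis, or by a positive semidefinite *trace regression* model. They leave the approximation properties of these finite models open. A sequel (Mutný and Krause, 2022) searches numerically for the best positive basis of a given size. For stationary kernels it finds bases resembling the piecewise linear *triangle basis*. In this work we study the worst-case form of that question, over all positive bases.

As a running example, consider nesting sites in a forest crossed by a road whose position is unknown. The rate is smooth, vanishes on the road, and grows like the squared distance from it. Signed basis functions describe this easily. With a positive basis nothing cancels, so each term must be small along the whole road, and one basis has to serve all possible roads. This example turns out to govern the general problem.

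## 2. Background

Let $\mathcal D=[0,1]^d$. A Poisson process with intensity $\lambda\ge0$ places on average $\int_A\lambda$ events in a region $A$. We measure error in the supremum norm, which controls the expected count per unit volume of every region.

### 2.1. Approximation Problem: Enforcing Positivity

**Bases** A positive basis is a finite list of functions $\phi_1,\dots,\phi_m\ge0$, not necessarily linearly independent. Its *cone* is the set of their nonnegative combinations. For a class $\mathcal F$, let

$$m(\mathcal F,\epsilon)=\min\Big\{m:\ \exists\,\phi_1,\dots,\phi_m\ge0\ \ \forall\lambda\in\mathcal F\ \ \exists\,\theta\ge0:\ \Big\|\lambda-\sum_i\theta_i\phi_i\Big\|_\infty\le\epsilon\Big\}.$$

All our classes are equicontinuous. Sampling a basis on a fine grid and interpolating therefore makes it continuous, with arbitrarily small extra error. For the same reason we may work on half-open cubes.

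**Constraints** Positive bases capture every way of imposing positivity by linear constraints. Suppose $\lambda_\theta$ is affine in $\theta$, and is nonnegative whenever $\theta$ satisfies $p$ inequalities $\Lambda\theta\ge b$ and any number of linear equations. Farkas' lemma, applied at each $x$, gives for all feasible $\theta$

$$\lambda_\theta(x)=\phi_0(x)+\sum_{i=1}^p\phi_i(x)(\Lambda\theta-b)_i,\qquad\phi_i\ge0.\tag{1}$$

So the model lies in the cone of $p+1$ functions. This is the factorization argument of Yannakakis (1991).

**Function classes** We write $\mathcal F_k$ for the nonnegative functions in the unit ball of the RKHS $\mathcal H_k$, and $\mathcal F^s$ for those in the unit ball of the Hölder space $C^s(\mathcal D)$.

**Challenges** **1)** The coefficients may depend nonlinearly on $\lambda$, so saturation theorems for positive linear operators give no lower bound. **2)** A localized basis function is useful only for roads that pass near it, while a spread-out one adds unwanted mass elsewhere. **3)** That mass has to be compensated to precision $\epsilon$ without negative coefficients.

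### 2.2. Contributions

**1)** We construct positive bases that are polynomially smaller than the triangle basis in every dimension. **2)** We prove lower bounds for arbitrary positive bases. They match the construction for smooth kernels when $d\ge7$, and for $\mathcal F^4$ unless $d\in\{4,5,6\}$. **3)** We determine the cost of replacing a semidefinite constraint of fixed order $N\ge8$ by linear ones.

The table lists the exponents of $1/\epsilon$.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| triangle basis | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 | $d/2$ |
| our bases | 1/4 | 1/2 | 3/4 | 9/8 | 3/2 | 7/4 | $(d-3)/2$ |
| lower bound, $\mathcal F^4$ | 1/4 | 1/2 | 3/4 | 1 | 5/4 | 3/2 | $(d-3)/2$ |
| lower bound, smooth kernels | 0 | 1/4 | 1/2 | 3/4 | 1 | 3/2 | $(d-3)/2$ |

## 3. Modeling and Construction Protocol

Put $\kappa=d-1$ and write points as $(x,y)\in\mathbb R^\kappa\times\mathbb R$. Two exponents recur:

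$$\alpha_d=\max\Big\{\frac{d-1}4,\frac{d-3}2\Big\},\qquad \beta_d=\begin{cases}3(d-1)/8,&d\le5,\\ (d+1)/4,&5\le d\le7,\\ (d-3)/2,&d\ge7.\end{cases}$$

Constants $c,C$ depend only on $d$ unless stated otherwise.

**Valleys** Fix $c_0\in(0,1]$ and a large integer $n$. Let $H=d+3$ and $Q=[0,1)^\kappa\times[-H,H)$. The class $\mathcal V(A)$ of *valleys* consists of all $F\in C^4(Q)$ with $\|\nabla^4F\|\le A$ and

$$c_0\,(y-h(x))^2\le F(x,y)\le(y-h(x))^2$$

for some $C^2$ function $h$ satisfying

$$|h(0)|\le1,\qquad|\nabla h(0)|_\infty\le1,\qquad\|\nabla^2h\|\le\frac1{dn^2}.\tag{2}$$

Such an $h$ is within $1/(2n^2)$ of its tangent plane at $0$, and $|h|\le H-2$.

**Boxes** For $i\in\{0,\dots,n-1\}^\kappa$, $j\in\mathbb Z^\kappa$ with $|j|_\infty\le n$, and $l\in\mathbb Z$ with $|l|\le Hn^2$, the *box* $B=(i,j,l)$ is the image of $Q$ under

$$T_B(u,v)=\Big(\frac{i+u}n,\ \frac{l+j\cdot u+v}{n^2}\Big).$$

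We call $i$ its column. Given $h$, let $j$ and $l_i$ be the nearest-integer roundings of $n\nabla h(0)$ and $n^2h(i/n)$. The *own boxes* $B_i=(i,j,l_i)$ are disjoint, lie in $Q$, and cover the graph of $h$.

**Construction Protocol** On each own box, a valley is a smaller valley of height about $n^{-4}$. We color the boxes and give all boxes of one color a single shared copy of a basis for the smaller problem. Representing $F$ on $B_i$ then deposits a stray copy on every other box of that color. We choose the coloring so that the strays add up to at most $F/2$. What remains has a margin of positivity and is cheap to represent.

**Organization** Section 4 carries out this construction and Section 5 gives the lower bound. Section 6 combines them. Proofs are in the Appendix. Our statements about kernels use the following assumption.

**Assumption 1** (Smooth kernel)**.** *$\mathcal H_k$ embeds continuously in $C^4(\mathcal D)$, and there is a continuous $\omega>0$ on $\mathcal D$ such that $\omega q\in\mathcal H_k$ for every quadratic polynomial $q$.*

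This holds for the squared exponential kernel with $\omega=k(\cdot,0)$, and for Matérn kernels of order $\nu>4$ with $\omega=1$.

## 4. Efficient Bases

### 4.1. Margins and Colorings

Polynomials that stay away from zero need only a bounded number of basis functions.

**Lemma 1.** *Let $S\subset\mathbb R^d$ be bounded and $K\ge1$. There are $C(d,K)$ nonnegative functions on $S$ whose cone contains every polynomial $p$ of degree at most three with $0<\sup_Sp\le K\inf_Sp$.*

Given a coloring and $h$, a *stray at $(x,y)$* is a pair $(i,B)$ such that $B\ne B_i$, the box $B$ has the color of $B_i$, and $(x,y)\in B$.

**Lemma 2.** *Let $d\le7$, $\sigma>\beta_d$ and $\eta>0$. For all large $n$, the boxes have a coloring with at most $n^{4\sigma}$ colors and the following property. For every $h$ satisfying (2), there are at most $\eta\tau^2$ strays at each $(x,y)\in Q$, where $\tau=n^2(h(x)-y)$.*

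For $5\le d\le7$, a color consists of boxes tangent to one paraboloid. The number of strays at depth $\tau$ is then about $\tau^{(d-3)/2}$, and a valley has room for about $\tau^2$ of them. The two agree at $d=7$, which is why the exponent changes form there.

### 4.2. Recursion

Divide $Q$ into a uniform grid with $G=1+\lfloor C(A/\epsilon)^{1/4}\rfloor$ cells per side. Let $P_{A,\epsilon}F$ be the piecewise cubic Taylor approximation on this grid, with $C$ chosen so that $\|F-P_{A,\epsilon}F\|_\infty\le\epsilon/8$. Let $r(A,\epsilon)$ be the least size of a positive basis whose cone contains $P_{A,\epsilon}F+\epsilon$ for all $F\in\mathcal V(A)$.

We require *exact* membership in the cone. This makes the strays piecewise polynomial, so they can be compensated exactly and their errors do not accumulate.

**Lemma 3.** *Let $d\le7$ and $\sigma>\beta_d$. For all $n\ge n_0(d,\sigma,c_0)$ there is a constant $C_n$ such that $r(0,\epsilon)\le C_n\epsilon^{-\sigma}$ for $\epsilon\le1$. If also $\sigma\ge d/4$, then $r(A,\epsilon)\le C_n(A/\epsilon)^\sigma$ for $\epsilon\le1\le A$.*

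The decomposition method of Fefferman and Phong (1978) reduces general intensities to valleys.

**Theorem 1.** *For every $d\ge1$ and $\sigma>\max\{d/4,\beta_d\}$, we have $m(\mathcal F^4,\epsilon)\le C(d,\sigma)\,\epsilon^{-\sigma}$ for all $\epsilon\le1$.*

## 5. Lower Bounds

Straight roads already force the lower bound. We begin in the plane. For functions on $[0,1]\times\mathbb R$, define the Radon transform and its adjoint by

$$Rv(a,s)=\int_0^1v(x,s+ax)\,dx,\qquad R^*u(x,y)=\int_0^1u(a,y-ax)\,da.$$

**Lemma 4.** *Let $u,v\ge0$ be bounded, measurable and compactly supported. Let $\delta,K>0$ and $u^+(a,s)=u(a,s+\delta)$. Put $s=y-ax$. Under the measure $u(a,s)v(x,y)\,dx\,dy\,da$, the set where*

$$Rv(a,s)\,R^*u(x,y)>K\delta\,u(a,s)\,v(x,y)$$

*has mass at most $\langle u^+,Rv\rangle+CK^{-1/2}\langle u,Rv\rangle$.*

Informally, a product $uv$ that is small on the road but not at distance $\delta$ from it must be sparse, by a factor $\delta$. We apply this once in each of the $\kappa$ directions along the road, and the factors multiply.

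**Theorem 2.** *Let $d\ge2$, and let $\mathcal Q$ consist of the functions $(y-a\cdot x-b)^2$ on $\mathcal D$ with $a\in[0,1]^\kappa$ and $b\in[-d,1]$. Then $m(\mathcal Q,\epsilon)\ge c\,\epsilon^{-\alpha_d}$ for all small $\epsilon$.*

## 6. Size Analysis

We can now state the main result.

**Theorem 3.** *As $\epsilon\to0$, the following hold.*

*(a) Let $d\ge7$, and let $\mathcal F$ be $\mathcal F^4$, or $\mathcal F_k$ under Assumption 1. Then*
$$m(\mathcal F,\epsilon)=\epsilon^{-(d-3)/2+o(1)}.$$

*(b) Let $d\le3$ and $0<s\le4$. Then*
$$m(\mathcal F^s,\epsilon)=\epsilon^{-d/s+o(1)}.$$

*(c) For every $d\ge2$, under Assumption 1,*
$$\Omega(\epsilon^{-\alpha_d})\le m(\mathcal F_k,\epsilon)\le\epsilon^{-\max\{d/4,\beta_d\}-o(1)}.$$

In the plane, $m$ positive functions achieve error $m^{-2+o(1)}$, against $m^{-1}$ for the triangle basis. No positive basis achieves error below order $m^{-4}$, even for the squared exponential kernel.

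**Dimension one** There is no such saturation on the line. Bogomolov et al. (2015) show that, for fixed $D$, the polytope $\operatorname{conv}\{(t,\dots,t^D):t=1,\dots,M\}$ is a projection of a polytope with $O((\log M)^{\lfloor D/2\rfloor})$ facets. By Farkas' lemma, this gives a positive basis of the same order for degree-$D$ polynomials that are nonnegative on an $M$-point grid. Apply it, with $M=\lceil1/\epsilon\rceil$, to the Taylor polynomials of $\lambda+\epsilon$ on $O(\epsilon^{-1/s})$ intervals. This yields $m(\mathcal F^s,\epsilon)\le\epsilon^{-1/s-o(1)}$ for all $s\ge1$.

## 7. Applications

**Sensing** Over $T$ rounds, a natural target is $\epsilon=T^{-1/2}$, which keeps the accumulated bias at the level of $\sqrt T$ regret. For the squared exponential kernel in the plane, polylogarithmically many signed functions reach this accuracy. By (1) and Theorem 3, a linearly constrained nonnegative model needs $\Omega(T^{1/8})$ inequalities, and $T^{1/4+o(1)}$ suffice. The triangle basis uses order $T^{1/2}$. These are bounds on model size, not on regret.

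**Trace regression** With $\psi=(1,x,y)$, the model $\psi^\top\Theta\psi$, $\Theta\succeq0$, contains $\mathcal Q$ exactly. Theorem 2 therefore separates the two positivity models of Mutný and Krause (2021). Our construction shows how far linear constraints can close the gap.

Let $p_N(\epsilon)$ be the least number of inequalities in a polyhedron with a linear image $P$ satisfying

$$\{\Theta\succeq0:\operatorname{Tr}\Theta=1\}\subset P\subset\{\Theta\succeq-\epsilon I\}$$

in the space of symmetric $N\times N$ matrices.

**Corollary 1.** *For fixed $N\ge3$, we have $c\,\epsilon^{-\alpha_{N-1}}\le p_N(\epsilon)\le\epsilon^{-\beta_{N-1}-o(1)}$. In particular, $p_N(\epsilon)=\epsilon^{-(N-4)/2+o(1)}$ for every $N\ge8$.*

## 8. Related Work

Triangle, spline and Bernstein bases for constrained estimation are studied by Maatouk and Bay (2017), Papp and Alizadeh (2014) and Allen and Kirby (2022). Second-order saturation of positive *linear* operators goes back to Korovkin (1960). The closest formulation to ours is the minimal description basis of Mutný and Krause (2022). It minimizes average squared error under a prior, so our worst-case results do not contradict their experiments. Semidefinite models are due to Marteau-Ferey et al. (2020), and Rudi and Ciliberto (2021) compare them with nonnegative mixtures. We know of no earlier determination of the optimal size over all positive bases.

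**Lifted linear programs** Ben-Tal and Nemirovski (2001) approximate the Lorentz cone by repeated folding, which gives $p_2(\epsilon)=O(\log(1/\epsilon))$. Fawzi (2019) shows that the $3\times3$ semidefinite cone has no exact second-order cone lift. The lower bounds of Braun et al. (2015) and Fawzi (2021) concern growing $N$ at fixed accuracy. Sharing variables between separated caps of a convex body is an idea of Shitov (2020) and Kwan et al. (2022). Our construction makes such sharing recursive and controls the overlap it creates.

**Point–line configurations** Affine rescaling of such configurations is used by Cohen et al. (2025) and Logunov and Zakharov (2025) for the minimal distance problem. Hunter et al. (2026) connect that problem to sets without square differences. The trace-zero device in Appendix A.2 is also not ours; we recall it from Pohoata (2026). No result of these papers is assumed here.

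**Communication complexity** Lemma 4 is a corruption bound in the sense of Razborov (1992), derived from the classical smoothing of the Radon transform. Applying it coordinate by coordinate follows the direct-sum method of Bar-Yossef et al. (2004) and Barak et al. (2013). Braverman and Moitra (2013) brought information methods of this kind to linear programs.

## 9. Future Work and Conclusion

**Future Work** We have not determined the exponent for $\mathcal F^4$ when $d\in\{4,5,6\}$, nor for the squared exponential kernel when $2\le d\le6$. The constants in our construction are large, and we make no claim that the bases are practical at moderate accuracy. The average-case problem also remains open.

**Conclusion** In up to three dimensions, positive bases exploit four derivatives at no polynomial cost. From dimension seven on, the best positive basis for a smooth kernel has, up to a factor $\epsilon^{o(1)}$, the size of a triangle basis in three fewer dimensions.

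## A. Proofs for the Construction

### A.1. Proof of Lemma 1

Let $V$ be the space of cubics restricted to $S$, with the supremum norm, and let $\nu=\dim V$. By Auerbach's lemma, $V$ has a basis $e_1,\dots,e_\nu$ of unit vectors in which every $q\in V$ has coefficients of size at most $\|q\|$. Hence $\frac12+q$ lies in the cone of $1,1\pm e_1,\dots,1\pm e_\nu$ whenever $\|q\|\le1/(2\nu)$.

The set $\{p\in V:1\le p\le K\}$ contains a $1/(2\nu)$-net of size at most $(1+4\nu K)^\nu$. Add $p_0-\frac12$ to the basis for each net point $p_0$. After scaling $p$ so that $\inf_Sp=1$, write $p=(p_0-\frac12)+(\frac12+p-p_0)$. ∎

### A.2. Proof of Lemma 2

Let $L=\lceil\log n\rceil$. The *offset* of a box $(i,j,l)$ is $o=l-j\cdot i-|i|^2$, an integer of size $O(n^2)$. Both our colorings have the form

$$\text{color}=\big(j+2i,\ \chi(i,o)\big)$$

for a labeling $\chi$. The first component takes $O(n^\kappa)$ values.

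Consider a stray $(i,B)$ at $(x,y)$, with $B=(i',j',l')$. Let $o,o'$ be the offsets of $B_i$ and $B$, and put $z=i'-i$. Equality of colors gives

$$j'=j-2z,\qquad l'=l_i+j\cdot z-|z|^2+o'-o.$$

With $u=nx-i'\in[0,1)^\kappa$, we have $n^2y=l'+j'\cdot u+O(1)$. By (2), we also have $n^2h(x)=l_i+n\nabla h(0)\cdot(z+u)+O(1)$. Subtracting,

$$\tau=|z|^2+\vartheta\cdot z+o-o'+O(1),\qquad\vartheta=n\nabla h(0)-j+2u.\tag{3}$$

The vector $\vartheta$ depends only on $h$ and $x$, and $|\vartheta|_\infty\le3$.

**A lattice count.** For $\rho\ge1$, $\vartheta\in\mathbb R^6$ and any interval $J$ of length one,

$$\#\{z\in\mathbb Z^6:\ |z|_\infty\le\rho,\ |z|^2+\vartheta\cdot z\in J\}\le C\rho^4\log(2\rho).\tag{4}$$

To prove this, let $g(t)$, for $t\in\mathbb Z$, count the pairs $w=(z_1,z_2)$ whose contribution to the form lies in $[t,t+1)$. The contributions of $w$ and $w'$ differ by $e\cdot e'+(\vartheta_1,\vartheta_2)\cdot e$, where $e=w-w'$ and $e'=w+w'$. We count the cases where this is below one in absolute value.

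The case $e=0$ gives $O(\rho^2)$ pairs. Otherwise write $e=qe_0$ with $q\ge1$ and $e_0$ primitive. The integer $e\cdot e'$ has at most two possible values, so $e'$ has $O(\rho/|e_0|)$ possible values. Therefore

$$\sum_tg(t)^2\le C\rho^2+\sum_{q\le2\rho}\ \sum_{0<|e_0|\le3\rho/q}\frac{C\rho}{|e_0|}\le C\rho^2\log(2\rho).$$

The same holds for $(z_3,z_4)$. By Cauchy–Schwarz, each of the $O(\rho^2)$ choices of $(z_5,z_6)$ extends to at most $C\rho^2\log(2\rho)$ solutions. This proves (4). Padding with zeros gives the same bound in fewer variables.

**First coloring ($\kappa\le6$).** Take $\chi(i,o)=(i\bmod L,\ o)$. This uses $n^{\kappa+2+o(1)}=n^{d+1+o(1)}$ colors.

A stray has $o'=o$ and $z=Lz'$ with $z'\ne0$, and it is determined by $z'$. By (3),

$$|z'|^2+(\vartheta/L)\cdot z'=\tau/L^2+O(L^{-2}).$$

For large $n$ this forces $1\le|z'|^2\le2\tau/L^2$. Since $\tau=O(n^2)$, (4) bounds the number of strays by $C\tau^2L^{-4}\log n\le\eta\tau^2$.

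**Second coloring ($\kappa\le4$).** Fix a large $D$; constants may now depend on $D$. Let $\mathcal O\subset\mathbb R$ be the ring of integers of a totally real number field of degree $D$. Let $\mathcal O(\rho)$ be the set of its elements whose conjugates all lie in $[-\rho,\rho]$.

For large $\rho$, lattice point counting shows that $\mathcal O(\rho)$ has $\asymp\rho^D$ elements, of which $\asymp\rho^{D-1}$ have trace zero. A nonzero element of $\mathcal O(\rho)$ has absolute value at least $\rho^{1-D}$, because its norm is a nonzero integer.

Define $M$ by $n=LM^{2D}$, and set

$$I=\{\lfloor n\xi/M\rfloor:\ \xi\in\mathcal O(M)^\kappa\},$$
$$I'=\{o\in L\mathbb Z:\ |o-n^2\gamma/M^2|\le n\text{ for some }\gamma\in\mathcal O(M^2)\text{ with }\operatorname{Tr}\gamma=0\}.$$

By the norm bound, distinct $\xi$ give distinct points and distinct $\gamma$ give disjoint intervals when $n$ is large. Hence $|I\times I'|\asymp(n/L)^{\kappa/2+2-1/D}$.

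The possible pairs $(i,o)$ and the set $I\times I'$ lie in a rectangle with $O(n^{\kappa+2})$ integer points. A random translate of $I\times I'$ therefore covers each pair with probability at least $c|I\times I'|/n^{\kappa+2}$. By a union bound, $n^{\kappa/2+1/D+o(1)}$ translates cover all pairs. Let $\chi(i,o)$ be the first translate containing $(i,o)$. This uses $n^{3\kappa/2+1/D+o(1)}$ colors.

Boxes of one color in one column are vertical translates by multiples of $L/n^2$, so they are disjoint. A stray at $(x,y)$ is thus determined by $z\in I-I$. Consequently there are at most $C|\mathcal O(2M)|^\kappa\le Cn^2$ strays.

Suppose some stray has $z\ne0$. Then (3) gives

$$\tau=\frac{n^2}{M^2}\zeta+O(n),\qquad\zeta=\sum_{t=1}^\kappa(\xi_t-\xi_t')^2+\gamma-\gamma'\in\mathcal O(CM^2),$$

with $\xi\ne\xi'$. The field is totally real, so $\operatorname{Tr}\zeta>0$ and $\zeta\ne0$. Thus $|\zeta|\ge cM^{2-2D}$, and $|\tau|\ge cLn$ for large $n$. It follows that $Cn^2\le\eta\tau^2$.

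Otherwise there is at most one stray, with $z=0$. If it exists, then $|\tau|\ge L-O(1)$, so $1\le\eta\tau^2$.

Use the second coloring, with $D$ large, for $d\le5$, and the first for $d=6,7$. ∎

### A.3. Proof of Lemma 3

Choose $\sigma_0\in(\beta_d,\sigma)$, and apply Lemma 2 with $\sigma_0$ and $\eta=c_0/(8H^2+4)$.

Let $F\in\mathcal V(A)$ and put $F_i=n^4F\circ T_{B_i}$. Then $F_i$ satisfies the two-sided valley bound, with the same $c_0$, for

$$h_i(u)=n^2h\big((i+u)/n\big)-l_i-j\cdot u.$$

This function satisfies (2): we have $|h_i(0)|\le\frac12$ and $|\nabla h_i(0)|_\infty\le\frac12+\frac1n$, and its Hessian is that of $h$. The linear part of $T_{B_i}$ has norm at most $C/n$. Hence $F_i\in\mathcal V(A')$ with $A'=C_1A$, where $C_1\ge1$ depends only on $d$.

Put $\epsilon'=n^4\epsilon/2$. We claim that if $\epsilon'\le1$, then

$$r(A,\epsilon)\le n^{4\sigma_0}\,r(A',\epsilon')+C_n(1+A/\epsilon)^{d/4}.\tag{5}$$

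*Shared functions.* Take a basis attaining $r(A',\epsilon')$. For each of its elements $\phi$ and each color, form $\sum_B1_B\cdot(\phi\circ T_B^{-1})$ on $Q$, summing over the boxes of that color. With $g_i=n^{-4}(P_{A',\epsilon'}F_i+\epsilon')$, the cone of these functions contains

$$W=\sum_i\ \sum_{B\text{ of the color of }B_i}1_B\cdot(g_i\circ T_B^{-1}).$$

It remains to represent $E=P_{A,\epsilon}F+\epsilon-W$.

*The remainder on own boxes.* On $B_i$ we have $|\tau|<2H$, so $\eta\tau^2<1$ and there are no strays. Thus $W=g_i\circ T_{B_i}^{-1}$, which is within $\epsilon/16$ of $F+\epsilon/2$. This gives $\epsilon/4\le E\le\epsilon$.

*The remainder elsewhere.* Off the own boxes we have $|\tau|\ge2$. Since $0\le g_i\le(4H^2+2)n^{-4}$,

$$0\le W\le\eta\tau^2(4H^2+2)n^{-4}=\tfrac{c_0}2(y-h(x))^2\le F/2.$$

This gives $2c_0n^{-4}\le E\le4H^2+2$.

*Counting pieces.* Partition $Q$ by overlaying the $(A,\epsilon)$-grid with the images of the $(A',\epsilon')$-grid under all the maps $T_B$. This partition does not depend on $F$. The number of boxes is bounded in terms of $n$, and the second grid has no more cells per side than the first. So each cell of the first grid meets at most $C_n$ image cells, and is cut into a number of pieces bounded in terms of $n$.

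Each piece lies inside one own box or outside all of them. On it, $E$ is a cubic whose supremum and infimum have ratio at most $C_n$. Applying Lemma 1 on every piece proves (5).

*Solving the recursion.* If $\epsilon'>1$, Lemma 1 applies directly to $P_{A,\epsilon}F+\epsilon$ on each cell, so (5) holds without its first term. Take $n$ so large that $n^{4\sigma_0}(2C_1/n^4)^\sigma\le\frac12$. Both claims now follow by induction on the number of steps needed to reach $\epsilon'>1$. ∎

### A.4. Proof of Theorem 1

The substitution $x_t\mapsto\sin^2(\pi x_t/2)$ in every coordinate is a bijection of $\mathcal D$. It turns $\lambda\in\mathcal F^4$ into a nonnegative function on $\mathbb R^d$ with bounded $C^4$ norm. It therefore suffices to approximate, on $[0,1)^d$, functions $f$ that are nonnegative on $[-1,2]^d$ with $\|f\|_{C^4}\le1$ there.

We first treat $d\le7$ by induction. The case $d=0$ is trivial, and $\max\{d/4,\beta_d\}$ increases with $d$.

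**Step 1: nondegenerate functions.** For $K>1$, let $\mathcal N$ consist of the $g\ge0$ on $[-1,2]^d$ with $\sup g=1$ and $\|\nabla^4g\|\le1/K$. Comparison with the cubic Taylor polynomial shows that $\|g\|_{C^4}\le C$. We claim that for a large $K=K(d)$,

$$\max\{g(z),\partial_1^2g(z),\dots,\partial_d^2g(z)\}\ge1/K\quad\text{for all }g\in\mathcal N,\ z\in[0,1]^d.\tag{6}$$

Otherwise, let $K\to\infty$ and pass to a limit in $C^3$. This gives a nonzero cubic $p\ge0$ on $[-1,2]^d$ and an interior point where $p=0$ and all $\partial_t^2p\le0$. The gradient vanishes there. The Hessian is semidefinite with zero diagonal, so it vanishes too. Nonnegativity then removes the cubic term, so $p\equiv0$, a contradiction.

A step of length $\sqrt{g(z)}$ against the gradient also shows that $|\nabla g|\le C\sqrt g$ on $[0,1]^d$.

**Step 2: a basis of size $O(\epsilon^{-\sigma})$ for $\mathcal N$.** Cut $[0,1)^d$ into cubes of a small constant side $s_0$. Consider one of them, with lower corner $z_0$, and let $C_2$ be large.

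If $g(z_0)\ge C_2s_0^2$, then $g\ge s_0^2$ on the cube, because $\sqrt g$ is Lipschitz. Piecewise cubic approximation and Lemma 1 then need $O(\epsilon^{-d/4})$ functions.

Otherwise $|\nabla g(z_0)|\le Cs_0$. For small $s_0$, (6) gives a coordinate $y$ such that $1/(2K)\le\partial_y^2g\le C$ on a ball of radius $c$ about $z_0=(x_0,y_0)$. For $|x-x_0|_\infty\le2s_0$, the equation $\partial_yg=0$ has a unique solution $y=h(x)$ in this ball. By the implicit function theorem, $|h-y_0|\le Cs_0$ and $\|h\|_{C^3}\le C$. Write

$$g(x,y)=g_0(x)+F(x,y),\qquad g_0(x)=g(x,h(x))\ge0.$$

Since $\nabla g_0(x)=\nabla_xg(x,h(x))$, we have $\|g_0\|_{C^4}\le C$. The induction hypothesis therefore handles $g_0$.

Taylor's theorem gives $(y-h)^2/(4K)\le F\le C(y-h)^2$. Substitute $x=x_0+s_0u$ and $y=y_0+C_3s_0v$, with $C_3$ large. The rescaled $h$ satisfies the first two conditions of (2), and its Hessian has norm at most $s_0$. After division by a constant, $F$ satisfies the two-sided valley bound with a $c_0$ depending only on $d$.

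Now fix $n$ from Lemma 3. Then fix $s_0\le1/(dn^2)$, small enough for the steps above and for the image of $Q$ to lie in the ball. The rescaled $F$ belongs to $\mathcal V(A)$ for a constant $A$, and Lemma 3 approximates it with $O(\epsilon^{-\sigma})$ functions.

Restrict all these bases to the small cube, and take their union over cubes, cases and choices of the coordinate $y$. The result does not depend on $g$.

**Step 3: general $f$.** Start from $[0,1)^d$ and process each dyadic cube $S$ of side $s$ as follows, where $3S$ is its concentric triple.

- If $\sup_{3S}f\ge Ks^4$, keep $S$.
- Otherwise, if $Ks^4\le\epsilon$, approximate $f$ by zero on $S$.
- Otherwise, split $S$.

The initial cube is not kept. A kept cube therefore has a parent that was split, so $\sup_{3S}f<16Ks^4$ and $\epsilon<16Ks^4$. On $3S$, the function $f/\sup_{3S}f$ is a rescaled member of $\mathcal N$, and accuracy $\epsilon/(16Ks^4)$ suffices for it.

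Place the basis of Step 2 on every dyadic cube with $\epsilon<16Ks^4$. Since $4\sigma>d$, the total size is

$$O\Big(\sum_{s\text{ dyadic}}s^{-d}(s^4/\epsilon)^\sigma\Big)=O(\epsilon^{-\sigma}).$$

**Step 4: $d>7$.** Interpolate in the last $d-7$ variables with the triangle basis of mesh about $\sqrt\epsilon$. This has error $O(\epsilon)$. Approximate each nodal slice in the seven-dimensional basis. The triangle functions are nonnegative and sum to one, so the total error remains $O(\epsilon)$. The product basis has size $\epsilon^{-(d-7)/2}\epsilon^{-2-o(1)}=\epsilon^{-(d-3)/2-o(1)}$. ∎

## B. Proofs for the Lower Bound

### B.1. Proof of Lemma 4

Taking the Fourier transform in the second variable gives $\widehat{Rv}(a,\xi)=\int\hat v(x,\xi)e^{i\xi ax}dx$. By Plancherel's theorem in $a$,

$$\|\widehat{Rv}(\cdot,\xi)\|_2^2\le\frac{2\pi}{|\xi|}\|\hat v(\cdot,\xi)\|_2^2.$$

Since $|e^{i\xi\delta}-1|^2\le2|\xi|\delta$, every pair $u,v$ as in the lemma satisfies

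$$\langle u,Rv\rangle\le\langle u^+,Rv\rangle+\sqrt{4\pi\delta}\,\|u\|_2\|v\|_2.\tag{7}$$

For $p,q\in\mathbb Z$, let $u_p$ be the restriction of $u$ to $\{2^pu\le Rv<2^{p+1}u\}$. Let $v_q$ be the restriction of $v$ to $\{2^qv\le R^*u<2^{q+1}v\}$. Put $A_p=\langle u_p,Rv\rangle$ and $B_q=\langle u,Rv_q\rangle$. Then $\|u_p\|_2^2\le2^{-p}A_p$ and $\|v_q\|_2^2\le2^{-q}B_q$. Each of the two sequences sums to at most $\langle u,Rv\rangle$.

The mass in question is at most the sum of $\langle u_p,Rv_q\rangle$ over pairs with $2^{p+q+2}>K\delta$. Applying (7) to each pair bounds this by

$$\langle u^+,Rv\rangle+\sqrt{4\pi\delta}\sum_{t:\,2^{t+2}>K\delta}2^{-t/2}\sum_{p+q=t}\sqrt{A_pB_q}.$$

The inner sum is at most $\langle u,Rv\rangle$ by Cauchy–Schwarz, and the outer sum is geometric. ∎

### B.2. Proof of Theorem 2

Let $v_1,\dots,v_m$ be the basis and $u_i(a,b)\ge0$ the coefficients, so that

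$$\Big|\sum_iu_i(a,b)v_i(x,y)-(y-a\cdot x-b)^2\Big|\le\epsilon.\tag{8}$$

After sampling on fine grids and doubling $\epsilon$, we may assume that all $u_i,v_i$ are step functions. Extend them by zero in $b$ and $y$. Let $\delta=\sqrt{K\epsilon}\le1$, with $K$ a large constant.

Let $\mu$ be the measure on tuples $(i,x,y,a)$ with density $u_i(a,b)v_i(x,y)$, where $b=y-a\cdot x-\delta$. By (8), its total mass lies in $[\delta^2/2,2\delta^2]$, and its density is at most $2\delta^2$.

**One coordinate at a time.** Suppressing $i$, define for $0\le j\le\kappa$

$$V_j(a_{\le j},x_{>j},s)=\int v\Big(x,\ s+\sum_{t\le j}a_tx_t\Big)dx_{\le j},$$
$$U_j(a_{\le j},x_{>j},s)=\int u\Big(a,\ s-\delta-\sum_{t>j}a_tx_t\Big)da_{>j}.$$

On a tuple, evaluate both at $s_j=y-\sum_{t\le j}a_tx_t$. Then $V_0=v$ and $U_\kappa=u$. The marginal density of $(i,a_{\le j},x_{>j},s_j)$ is $U_jV_j$, so both factors are positive $\mu$-almost everywhere.

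Fix $j\ge1$ and $(i,a_{<j},x_{>j})$. As functions of the two remaining variables, $V_j=RV_{j-1}$ and $U_{j-1}=R^*U_j$. The marginal density of $(i,a_{\le j},x_{\ge j},s_{j-1})$ is $U_jV_{j-1}$.

Apply Lemma 4 to the pair $(U_j,V_{j-1})$, integrate over $(a_{<j},x_{>j})$, and sum over $i$. The first term of the lemma becomes $\sum_i\int u_i(a,y-a\cdot x)v_i(x,y)$, which is at most $\epsilon$ by (8). Hence

$$\mu\{V_jU_{j-1}>K\delta\,V_{j-1}U_j\}\le\epsilon+CK^{-1/2}\delta^2.$$

For large $K$, these $\kappa$ sets have total mass at most $\delta^2/8$. Outside them, the product over $j$ telescopes to

$$V_\kappa U_0\le(K\delta)^\kappa uv\le C\delta^{\kappa+2}.\tag{9}$$

**Few terms force large averages.** Let $\mu_i$ be the mass of index $i$, and let $w_i=\|u_i\|_1\|v_i\|_1$. Integrating (8) gives $\sum_iw_i\le C$. The marginal densities of $(i,a,b)$ and $(i,x,y)$ are $u_iV_\kappa$ and $v_iU_0$. It follows that, for $\eta>0$, each of the following six inequalities fails on mass at most $C\eta\delta^2$:

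$$V_\kappa\ge\frac{\eta\mu_i}{\|u_i\|_1},\qquad U_0\ge\frac{\eta\mu_i}{\|v_i\|_1},\qquad\mu_i\ge\frac{\eta\delta^2}m,\qquad\mu_i\ge\eta\delta^2w_i,$$
$$u_iV_\kappa\ge\frac{\eta\delta^2}m,\qquad v_iU_0\ge\frac{\eta\delta^2}m.$$

For a small constant $\eta$, some tuple satisfies all six together with (9).

The first four give $V_\kappa U_0\ge\eta^2\mu_i^2/w_i\ge\eta^4\delta^4/m$. With (9), this yields $m\ge c\,\delta^{2-\kappa}$.

The last two, with $u_iv_i\le2\delta^2$, give $V_\kappa U_0\ge\eta^2\delta^2/(2m^2)$. With (9), this yields $m\ge c\,\delta^{-\kappa/2}$.

Substituting $\delta=\sqrt{K\epsilon}$ and $\kappa=d-1$ completes the proof. ∎

## C. Proofs for the Size Analysis

### C.1. Proof of Theorem 3

Under Assumption 1, $\mathcal F_k$ lies in a constant multiple of $\mathcal F^4$ and contains a constant multiple of $\omega\mathcal Q$. Dividing a positive basis by $\omega$ keeps it positive. The class $\mathcal F^4$ contains a constant multiple of $\mathcal Q$. So Theorems 1 and 2 give (c). They also give (a), since $\alpha_d=\beta_d=(d-3)/2\ge d/4$ for $d\ge7$.

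For (b), the Kolmogorov $m$-width of the $C^s$ ball in the supremum norm is classically of order $m^{-s/d}$. Adding a constant makes its members nonnegative. Hence $m(\mathcal F^s,\epsilon)=\Omega(\epsilon^{-d/s})$ in every dimension.

For the upper bound, note that $\beta_d\le d/4$ when $d\le3$. Given $\lambda\in\mathcal F^s$, extend it to $\mathbb R^d$ and convolve with a fourth-order kernel at scale $\rho=\epsilon^{1/s}$. Adding $O(\epsilon)$ gives a function that is nonnegative on $\mathcal D$, lies within $O(\epsilon)$ of $\lambda$, and has $C^4$ norm $O(\rho^{s-4})$. Theorem 1, at relative accuracy $\rho^4$, gives a basis of size $\rho^{-d-o(1)}$. ∎

### C.2. Proof of Corollary 1

Let $d=N-1$. For the lower bound, take $\psi=(1,x,y)$. The functions $\psi^\top\Theta\psi+\epsilon|\psi|^2$ with $\Theta\in P$ are nonnegative. By (1), they lie in the cone of $p_N(\epsilon)+1$ functions. This cone approximates $\mathcal Q$ within $C\epsilon$, so Theorem 2 applies.

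For the upper bound, let $\sigma>\beta_d$. We claim that one cone with $O(\epsilon^{-\sigma})$ generators contains $\ell^2+d\epsilon$ exactly, for every affine $\ell$ on $[0,1)^d$ with $|\nabla\ell|_\infty\le1$. We include the constant function among the generators.

Suppose first that $d\le7$ and that $\ell$ is not constant. Write $\ell=\theta(y-h(x))$, where $y$ is the coordinate with the largest coefficient in absolute value. If $|h(0)|\ge d+1$, then $|y-h|$ is at least one and varies by at most $d$, so Lemma 1 applies. Otherwise, shift $y$ by the integer nearest to $h(0)$. The cube then lies in $Q$, and $(y-h)^2\in\mathcal V(0)$. Lemma 3 applies, with $P_{0,\epsilon}F=F$. There are boundedly many choices of coordinate and shift.

For $d>7$, let $\Delta_\nu(w)$ be the triangle functions of mesh at most $\sqrt\epsilon$ in the last $d-7$ variables, with nodes $w_\nu$. Then

$$\sum_\nu\Delta_\nu(w)\,\ell(\cdot,w_\nu)^2=\ell^2+\sum_{t>7}(\partial_t\ell)^2e_t(w).$$

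Here $e_t\in[0,\epsilon]$ is the variance of rounding coordinate $t$ to a node, and does not depend on $\ell$. Use the seven-dimensional cone on each slice, and add the generators $\epsilon-e_t$. This proves the claim.

Apply the claim, after rescaling, on each of the $N$ sets $\{\psi\in[-2,2)^N:\psi_t=1\}$. Taking convex combinations of squares, we obtain a cone with $O(\epsilon^{-\sigma})$ generators $\phi_i$ on the disjoint union of these sets. It contains $\psi^\top\Theta\psi+\epsilon$ for every $\Theta\succeq0$ of trace one.

Let $P$ be the set of $\Theta$ such that $\psi^\top\Theta\psi+\epsilon\equiv\sum_i\theta_i\phi_i(\psi)$ for some $\theta\ge0$. This identity is a system of linear equations in $(\Theta,\theta)$, so the only inequalities are $\theta\ge0$. The $N$ sets meet every line through the origin, and $|\psi|\ge1$ on them. Hence every $\Theta\in P$ satisfies $\Theta\succeq-\epsilon I$. ∎
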